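# Near-Optimal Private Solution of Linearly Constrained Convex Programs Is Computationally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program with a sensitive constraint matrix can be solved privately, and without violating its constraints, by perturbing the matrix and calling an ordinary solver. We ask whether any efficient method comes close to the best private mechanism for the program at hand, as is possible for linear queries. The answer is no. For minimizing the largest of several constraint values, with $n$ sensitive coefficients per constraint, input perturbation is always within a factor $O(1+n/\log(1/\delta))$ of the best $(\epsilon,\delta)$-private mechanism. We prove that improving this factor by more than a constant is NP-hard, already for linear programs with two sensitive constraints. We also prove, unconditionally, that every method making $T$ calls to an exact convex solver can be worse than optimal by a factor $\Omega(n/\log(T/\delta))$. Finally, for linear programs with one sensitive constraint whose coefficients range over a box, a polylogarithmic factor is impossible unless NP has randomized quasi-polynomial algorithms.

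## I. Introduction

The coefficients of a linear constraint often describe something confidential, such as the resources that a job consumes or the hazard of visiting a location. A published solution can disclose them. Hiding them is delicate when the solution must also obey the true constraints.

Muñoz Medina et al. [2] showed how to do this for a sensitive right-hand side. Benvenuti, Bialy, Dennis, and Hale [1] treated a sensitive matrix: they increase its entries by bounded random amounts and pass the result to any solver. A sequel [3] aims to reduce the resulting loss. The natural goal of this line of work is an efficient method that loses, on each program, little more than privacy forces on that program.

There was reason to expect such a method. For every family of linear queries, an efficient mechanism is within polylogarithmic factors of the best one [4], [5]. For minimum spanning trees, input perturbation is nearly optimal on every graph [6].

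We show that the goal is unattainable, and we determine the best possible worst-case factor. The reason is that a good private mechanism may have to use special points that are nearly optimal for many inputs but almost never exactly optimal. Convexity makes optimal points easy to find, but it does not help to find these. Our contributions are the following:

- Input perturbation with one solver call is within a factor $O(1+n/\log(1/\delta))$ of every private, always-feasible mechanism (Theorem 1).
- Polynomially many solver calls improve this factor by at most a constant (Theorem 2).
- For explicit linear programs, improving it by more than a constant is NP-hard (Theorem 3).
- An almost polynomial gap remains for explicit linear programs with one sensitive constraint and a box of possible coefficients (Theorem 4).

### A. Related Work

Private linear programming began with [7], where sensitive constraints may be violated. Feasibility holds with high probability in [8] and with probability one in [1]–[3]. The lower bound of [2] is information-theoretic and concerns a particular family of programs. The works [9], [10] protect the presence of an entire constraint and allow some constraints to be dropped.

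Known computational barriers to private data release and learning [11]–[13] use cryptographic assumptions and exponentially many possible records. Here the sensitive input is an explicit list of coefficients, and the assumptions are worst-case ones or none at all. We know of no earlier computational lower bound for matching the optimal private loss of a convex program.

The proofs borrow several ideas:

- Hiding spikes from an oracle is standard in convex geometry [14]. Our spikes use the random energy model [15] and the link between random maxima and partition functions [16].
- Two-prover games were connected to quadratic programming in [17].
- Theorem 4 combines locally consistent distributions [18], decoding of multilinear extensions along lines [19], the leftover hash lemma [20], and Hadamard queries [21].

### B. Notation

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\operatorname{avg}$ for a uniform average. Logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

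## II. Background and Problem Formulation

This section fixes the model and states the questions.

### A. Convex Programs with Sensitive Linear Constraints

We study
$$
\underset{x\in X,\ u\in\mathbb R}{\text{minimize}}\ \ u
\qquad\text{s.t.}\qquad a_i\cdot x+f_i(x)\le u\quad\text{for all } i\in[m].
\tag{P}
$$
The nonempty compact convex set $X\subset\mathbb R^n_+$ and the continuous convex functions $f_i$ are public. The matrix $A$ with rows $a_i$ is sensitive. Put
$$
F_A(x)=\max_i\,\{a_i\cdot x+f_i(x)\},\qquad v(A)=\min_{x\in X}F_A(x).
$$
Thus $x$ is a decision, and $u$ is a capacity that must suffice for it. To write (P) as in [1], add variables $t_i$ with public coefficients and maximize the concave function $-\max_i\{t_i+f_i(x)\}$ subject to $Ax-t\le0$.

We call (P) an *explicit linear program* if the $f_i$ are rational affine functions and $X$ is described by rational linear inequalities, possibly with auxiliary variables. Its encoding length is denoted $N$.

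### B. Differential Privacy

**Definition 1 (Adjacency; [1]).** Two matrices are $k$-adjacent if they differ in at most one entry, and there by at most $k$.

**Definition 2 (Valid mechanism).** A mechanism $\mathscr M$ for (P) maps each $A\in\mathbb R^{m\times n}$ to a random $(x,u)\in X\times\mathbb R$. It is *private* if
$$
\mathbb P[\mathscr M(A)\in S]\le e^\epsilon\,\mathbb P[\mathscr M(A')\in S]+\delta
$$
for all $k$-adjacent $A,A'$ and all Borel sets $S$. It is *valid* if, in addition, $F_A(x)\le u$ with probability one for every $A$.

**Assumption 1.** The parameters satisfy $0<\epsilon\le1$ and $0<\delta\le(\epsilon/(20mn))^2$.

This assumption is in force throughout. We abbreviate
$$
\kappa=k/\epsilon,\qquad L=\log(1/\delta).
$$
We use post-processing, composition, and group privacy [22]. The last says that matrices $j$ adjacency steps apart satisfy the inequality of Definition 2 with parameters $j\epsilon$ and $\delta\sum_{l<j}e^{l\epsilon}$. Two standard consequences of these tools follow.

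**Lemma 1 (Small bias).** Let a mechanism be private for adjacency parameter $k/\rho$, where $\rho\ge1$, and put
$$
\eta=(k/\rho)\lfloor1/\epsilon\rfloor\in[\kappa/(2\rho),\,\kappa].
$$
Let $P,P'$ be its output laws on two matrices that differ by $\eta$ in one entry. For every measurable $\varphi$ with $|\varphi|\le1$,
$$
|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le0.47\,(\mathbb E_P|\varphi|+\mathbb E_{P'}|\varphi|)+\frac1{100n}.
$$
In particular, $P$ and $P'$ have total variation distance at most $1/2$.

**Lemma 2 (Selection with a certificate).** Let $X\subset[0,2]^n$, and let $Y\subset X$ be a public finite set with public costs $c_y$. Draw $y\in Y$ with probability proportional to
$$
\exp\big(-(a_1\cdot y+c_y)/(8\kappa)\big),
$$
as in the exponential mechanism [23]. There is a valid mechanism that outputs this $y$ together with a number $u$ satisfying $\mathbb E[u-F_A(y)]\le5\kappa L$.

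*Proofs.* See Appendix A. ∎

### C. Problem Statements

The *loss* of a mechanism at $A$ is $\mathbb E[u]-v(A)$. For a public set $\mathscr A$ of possible matrices, let
$$
\mathrm{OPT}(\mathscr A)=\inf_{\mathscr M\text{ valid}}\ \sup_{A\in\mathscr A}\ \big(\mathbb E[u]-v(A)\big).
$$
An *algorithm* takes the public program as an additional input, so it supplies a mechanism for each program. It is *$R$-competitive* if that mechanism is always valid and has loss at most $R\cdot\mathrm{OPT}(\mathscr A)$ at every $A\in\mathscr A$.

**Problem 1.** Bound the competitive ratio of input perturbation.

**Problem 2.** Determine the best ratio attainable with polynomially many calls to a convex solver.

**Problem 3.** Determine whether access to the description of a linear program permits a better ratio in polynomial time.

**Remark 1.** All our lower bounds concern the *excess* $\mathbb E[F_A(x)]-v(A)$, which is at most the loss of a valid mechanism. They therefore also apply to private algorithms that output only $x$ and give no feasibility guarantee.

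## III. Competitive Input Perturbation

This section addresses Problem 1. We follow the design of [1], but truncate the noise of a whole row at once.

> **Algorithm 1: Input perturbation**
>
> 1. Set $\Lambda=2\kappa(n+L+2)$.
> 2. Draw the rows of $Z$ independently. Each consists of independent Laplace variables of scale $\kappa$, conditioned on the row having $\ell_1$ norm at most $\Lambda$.
> 3. Minimize $F_{A+Z}(x)+\Lambda\|x\|_\infty$ over $X$. Output a minimizer $x$ and the optimal value $u$.

**Theorem 1 (Solution to Problem 1).** *Algorithm 1 is valid. If some valid mechanism has loss $\alpha$ at $A$, then the output of Algorithm 1 at $A$ satisfies, with probability one,*
$$
u-v(A)\le43\,(1+n/L)\,\alpha .
$$
*The entrywise perturbation of [1] satisfies $u-v(A)\le32n\alpha$.*

*Proof.* See Appendix B. ∎

Thus Algorithm 1 is $O(1+n/L)$-competitive for every program and every $\mathscr A$. This is the easy direction: the noise ignores all structure of the program. The rest of the paper shows that no efficient use of that structure gives a better worst-case ratio.

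## IV. Limits of Black-Box Solvers

This section addresses Problem 2. Take $m=1$ and $X=[0,1]^n$, and write $a=a_1$ and $f=f_1$.

**Definition 3 (Solver call).** In a solver call, the algorithm submits a proper, lower semicontinuous convex function $\phi:X\to\mathbb R\cup\{+\infty\}$. It receives an exact minimizer of $f+\phi$, together with the value and subdifferential of $f$ there.

This includes evaluating $f$ and minimizing it under any additional convex constraints. The calls may be adaptive and may use the unperturbed vector $a$. Only the final output has to be private.

**Theorem 2 (Solution to Problem 2).** *Let $\mathscr A=[-B,B]^n$ with $\kappa\le B\le2^n\kappa$, and let $T,\rho\ge1$. Consider an algorithm that accesses $f$ through at most $T$ solver calls. Suppose that, for every continuous convex $f$, it is private for adjacency parameter $k/\rho$. Then there is such an $f$ for which*
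$$
\mathrm{OPT}(\mathscr A)\le C\kappa\,(L+\log T),
$$
*while the algorithm has excess at least $c\kappa n/\rho^2$ at some $a\in\mathscr A$.*

*Proof.* See Appendix C. ∎

For $\rho=1$, the ratio is $\Omega(n/(L+\log T))$. Assumption 1 gives $L\ge\log n$, so the best ratio with polynomially many calls is
$$
\Theta\big(1+n/\log(1/\delta)\big),
$$
and one call attains it. If $L=o(n^\gamma)$, then a ratio of $n^{1-\gamma}$ requires $\exp(\Omega(n^\gamma))$ calls. The parameter $\rho$ shows that a gap remains even if the algorithm gives much weaker privacy than its competitor.

The construction starts from negative entropy and lowers its values at the vertices of the cube by independent random amounts. For every $a\in\mathscr A$, some vertex is then nearly optimal, and few vertices compete with it. Private selection is therefore accurate. A given solver call, however, almost never sees the modification.

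## V. Application to Linear Programming

We now turn to Problem 3. Fix rational $k$ and $\epsilon$. Let $\delta=\delta(n)$ be rational and computable in polynomial time, with $L\le\sqrt n$ for large $n$. Algorithms may be randomized, and their running time is measured in the length of the input.

**Theorem 3 (Solution to Problem 3).** *There is a constant $c_\epsilon>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm is $(c_\epsilon n/L)$-competitive on all explicit linear programs with $m=2$ and sufficiently large $n$.*

*This holds even for sets $\mathscr A$ of the following form. The columns are divided into blocks of constant size. The first row has one entry equal to $k$ in each block and zeros elsewhere, and the second row is zero.*

*Proof.* See Appendix D. ∎

This $\mathscr A$ is the set of all databases in which each individual contributes one categorical value. Theorems 1 and 3 match up to a factor depending only on $\epsilon$.

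Theorem 3 uses a nonconvex $\mathscr A$, and its second constraint acts as a target that a mechanism either meets or misses. The next theorem needs neither feature. It concerns the minimization of one sensitive linear function over a public polytope.

**Theorem 4 (One constraint and a box).** *Fix $b\ge1$ and $\gamma\in(0,1)$. Consider explicit linear programs with $m=1$, $f_1=0$, and $\mathscr A=[-b\kappa,b\kappa]^n$.*

1. *Unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm is $R$-competitive for $R=2^{(\log N)^{1-\gamma}}$.*
2. *Suppose that, for some $\gamma_0>0$, satisfiability of formulas of length $\ell$ has no randomized algorithm running in time $2^{O(\ell^{\gamma_0})}$. Then the same conclusion holds for $R=N^{c_0/\log\log N}$, for some $c_0>0$.*

*Both statements hold even if the algorithm is only required to be private for adjacency parameter $k/R$.*

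*Proof.* See Appendix E. ∎

The polytope lets a solution divide its weight among orthogonal queries about each block of coefficients. Answering one query per block privately is cheap, whereas answering all of them is expensive. A satisfying assignment of a formula allows the weight to be concentrated, at almost no cost for any input in the box. Without one, the linear constraints force the weight to be spread out.

## VI. Conclusion

For programs of the form (P), input perturbation has the best worst-case competitive ratio available to efficient methods, up to constants. That ratio is nearly linear in the number of sensitive columns. Better guarantees must therefore use a restricted class of programs or a weaker benchmark. One quantitative question remains: for explicit linear programs on a box, our lower bound is almost polynomial, while the upper bound is $O(1+n/L)$.

## Appendix

### A. Proofs of Lemmas 1 and 2

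For Lemma 1, group privacy gives parameters $(1,\delta')$ with $\delta'\le2\delta/\epsilon\le1/(200n)$. Let $p,p'$ be densities of $P,P'$ with respect to a common measure. Pointwise,
$$
|p-p'|\le\tfrac{e-1}{e+1}(p+p')+(p-ep')_++(p'-ep)_+ .
$$
Each of the last two terms has integral at most $\delta'$, and $(e-1)/(e+1)<0.47$. Multiplying by $|\varphi|$ and integrating proves the first claim. Integrating directly proves the second.

For Lemma 2, we use the following observation. Suppose the noise of an additive mechanism with parameters $(\epsilon',0)$, where $\epsilon'\le1$, is conditioned on an event of probability at least $1-\delta/4$. Each output law moves by at most $\delta/4$ in total variation. Since $1+e<4$, the conditioned mechanism has parameters $(\epsilon',\delta)$.

An adjacent change moves each exponent in Lemma 2 by at most $\epsilon/4$, so the choice of $y$ is $(\epsilon/2,0)$-private. For fixed $y$, the value $F_A(y)$ moves by at most $2k$. Draw a Laplace variable $z$ of scale $4\kappa$, conditioned on $|z|\le4\kappa\log(4/\delta)$, and set
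$$
u=F_A(y)+z+4\kappa\log(4/\delta).
$$
This step is $(\epsilon/2,\delta)$-private and ensures $u\ge F_A(y)$. Its expected cost is $4\kappa\log(4/\delta)\le5\kappa L$, because $L\ge\log400$. ∎

### B. Proof of Theorem 1

For an unconditioned row $z$, we have $\mathbb E\,e^{\|z\|_1/(2\kappa)}=2^n$. Hence $\mathbb P[\|z\|_1>\Lambda]\le\delta/4$. An adjacent change affects only one row, so $A+Z$ is private by the observation in Appendix A. The output is post-processing.

For every $x$,
$$
F_A(x)\le F_{A+Z}(x)+\Lambda\|x\|_\infty\le F_A(x)+2\Lambda\|x\|_\infty. \tag{1}
$$
The first inequality proves feasibility.

Now consider a valid mechanism with loss $\alpha$ at $A$. Put $r=\lfloor L/(2\epsilon)\rfloor$, so that $rk\ge\kappa L/4$. For each $i,j$, the event
$$
a_i\cdot x+f_i(x)+rkx_j>u
$$
has probability zero when the input is $A$ with entry $(i,j)$ increased by $rk$. By group privacy, its probability on input $A$ is at most
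$$
\delta e^{r\epsilon}/\epsilon\le\sqrt\delta/\epsilon\le1/(20mn).
$$
Also, $u-v(A)\le2\alpha$ with probability at least $1/2$. Some output therefore satisfies this inequality and avoids all $mn$ events. Its decision $\bar x$ obeys
$$
F_A(\bar x)-v(A)+\tfrac14\kappa L\|\bar x\|_\infty\le2\alpha. \tag{2}
$$
Substituting $\bar x$ into (1) shows that Algorithm 1 has
$$
u-v(A)\le\frac{16\Lambda}{\kappa L}\,\alpha\le43(1+n/L)\alpha .
$$

The mechanism of [1] raises each entry by at most $2\kappa\log(1+n(e^\epsilon-1)/\delta)\le4\kappa L$. Its optimal value is thus at most $F_A(\bar x)+4\kappa Ln\|\bar x\|_\infty$. By (2), this is at most $v(A)+32n\alpha$. ∎

### C. Proof of Theorem 2

**The program.** Put $\theta=16\kappa$ and $s=\log(4(T+1))$. Define
$$
h(x)=\theta\sum_j\big[x_j\log x_j+(1-x_j)\log(1-x_j)\big].
$$
For $x\in[0,1]^n$, let $p_x$ be the product law on $Y=\{0,1\}^n$ with mean $x$.

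The function $h(x)+a\cdot x$ has the unique minimizer $x(a)_j=(1+e^{a_j/\theta})^{-1}$. Denote its minimum by $v_h(a)$. Direct calculation gives
$$
a\cdot y-v_h(a)=-\theta\log p_{x(a)}(y)\qquad(y\in Y),
$$
and, with Pinsker's inequality in each coordinate,
$$
h(x)+a\cdot x-v_h(a)=\theta\,\mathrm{KL}(p_x\|p_{x(a)})\ge2\theta\|x-x(a)\|_2^2. \tag{3}
$$

Draw independent exponential variables $E_y$ of mean one, and set $c_y=\theta(s-E_y)$. Let $f$ be the largest convex function such that $f\le h$ and $f(y)\le c_y$ for all $y\in Y$. It is lower semicontinuous, being the convex envelope of a bounded lower semicontinuous function on a compact convex set. It is upper semicontinuous because its domain is a polytope [24, Theorem 10.2].

Write $D_y(a)=-\log p_{x(a)}(y)-E_y$ and $D_*(a)=\min_yD_y(a)$. Taking a convex envelope preserves the minimum of every linear tilt. Hence, for all $a\in\mathbb R^n$,
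$$
a\cdot y+c_y=v_h(a)+\theta(s+D_y(a)),\qquad
v(a)=v_h(a)+\theta\min\{0,s+D_*(a)\}. \tag{4}
$$

**An accurate valid mechanism exists.** For fixed $a$ and $t$, the events $D_y(a)\le t$ are independent, with probabilities $\min\{1,e^tp_{x(a)}(y)\}$. Let $J_a(t)$ be the number that occur. Then $\mathbb EJ_a(t)\le e^t$, and
$$
\mathbb P[J_a(t)=0]\le e^{-e^t},\qquad \mathbb P[J_a(t)>6e^t]\le e^{-e^t}.
$$
The first bound follows from $1-p\le e^{-p}$, and is trivial if one of the events is certain. The second is a Chernoff bound.

Choose a grid of at most $e^{2n^2}$ points that is within $\ell_1$ distance $\kappa$ of every point of $\mathscr A$. Put $t_0=\log(10n^2)$. Let $\mathcal E$ be the event that, at every grid point $a$,
$$
J_a(t_0)\ge1\quad\text{and}\quad J_a(t_0+l)\le6e^{t_0+l}\ \text{ for all integers }l\ge0.
$$
A union bound gives $\mathbb P[\mathcal E]\ge1-3e^{-8n^2}\ge3/4$.

We have $|D_y(a)-D_y(a')|\le2\|a-a'\|_1/\theta$. On $\mathcal E$, it follows that for every $a\in\mathscr A$ and every integer $l\ge0$,
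$$
D_*\le t_0+1,\qquad \#\{y:D_y-D_*\le l\}\le6e^{t_0+l+2}.
$$
The mechanism of Lemma 2 selects $y$ with probability proportional to $e^{-2D_y}$. Therefore
$$
\mathbb P[D_y-D_*>l]\le\sum_{i\ge l}6e^{t_0+i+3}e^{-2i}\le Ce^{t_0-l},
$$
and so $\mathbb E[D_y-D_*]\le t_0+C$. By (4) and $f(y)\le c_y$,
$$
F_a(y)-v(a)\le\theta\big[D_y-D_*+(s+D_*)_+\big].
$$
Lemma 2 now gives, on $\mathcal E$,
$$
\mathrm{OPT}(\mathscr A)\le\theta(s+2t_0+C)+5\kappa L\le C\kappa(L+\log T).
$$

**Solver calls rarely detect the modification.** Call $x\in[0,1]^n$ *quiet* if $p_x(y)e^{E_y}<e^s$ for every $y$. A fixed $x$ fails to be quiet with probability at most $\sum_yp_x(y)e^{-s}=e^{-s}$.

An interior point equals $x(a)$ for some $a\in\mathbb R^n$. If it is quiet, then (4) gives $v(a)=v_h(a)$. Thus $f(x)+a\cdot x\ge h(x)+a\cdot x$, and so $f(x)=h(x)$. The quiet set is relatively open in the cube. By continuity, $f=h$ on all of it.

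Suppose that the minimizer of $h+\phi$ is quiet. It is then a strict local minimizer of the convex function $f+\phi$, and hence its unique minimizer. The solver returns the same answer for $f$ as for $h$.

**The algorithm has large excess.** First run the algorithm on $h$, with $a$ uniform on $\{0,\eta\}^n\subset\mathscr A$ and $\eta$ as in Lemma 1. The two possible values of $x(a)_j$ differ by some $g\ge\eta/(5\theta)$. For any real number, its squared distances to these two values sum to at least $g^2/2$.

Conditional on the other coefficients, Lemma 1 says that the two output laws overlap in mass at least $1/2$. Hence $\mathbb E(x_j-x(a)_j)^2\ge g^2/8$. By (3), the average excess is at least
$$
n\theta g^2/4\ge n\kappa/(6400\rho^2). \tag{5}
$$

Now fix $a$ and the algorithm's random choices. Its run on $h$ produces at most $T$ solver answers and one output point, none of which depends on the $E_y$. With probability at least
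$$
1-(T+1)e^{-s}-\tfrac14=\tfrac12,
$$
all these points are quiet and $\mathcal E$ holds. On that event, the run on $f$ is identical and $f(x)=h(x)$ at the output. Since $v(a)\le v_h(a)$, the excess does not decrease.

Average over $a$ and the random choices. Some realization of the $E_y$ in $\mathcal E$ then gives an average excess of at least half of (5). For that $f$, some $a\in\mathscr A$ has at least this excess. ∎

### D. Proof of Theorem 3

We use the following consequence of [25], [26]. For every $\nu>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the next problem is NP-hard. The input is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if $\pi_e$ sends its left label to its right label. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\nu$ can.

Take $\nu=(\epsilon/200)^2$. Let $W$ be the number of left vertices. We may make $W$ large by taking disjoint copies.

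**The program.** Introduce a probability distribution $p_w$ on the labels of each vertex $w$. For every edge $e=(w,w')$, require that $\pi_e$ map $p_w$ to $p_{w'}$. These constraints are linear. If they are infeasible, the instance is a no-instance and we stop.

Sampling labels independently satisfies $e$ with probability $\|p_{w'}\|_2^2\ge\|p_w\|_2^2$. In a no-instance, every feasible $p$ therefore obeys
$$
\operatorname{avg}_{w\text{ left}}\|p_w\|_2\le\sqrt\nu. \tag{6}
$$

For each left vertex introduce $z_w\in\mathbb R^\Sigma$ with $|z_w(\sigma)|\le p_w(\sigma)$. Let $X$ consist of the resulting vectors
$$
x_{w,\omega}=1-z_w\cdot\omega\in[0,2],\qquad \omega\in\{-1,1\}^\Sigma.
$$
Thus $n=2^{|\Sigma|}W$, and $x$ determines $z$. Set $f_1=0$ and $f_2=kW(1-\epsilon/10)$.

A matrix in $\mathscr A$ selects one record $\omega_w$ for each $w$, and
$$
a_1\cdot x=k\sum_w(1-z_w\cdot\omega_w).
$$
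The choice $z_w(\sigma)=p_w(\sigma)\omega_w(\sigma)$ makes this zero. Hence $v(A)=f_2$ throughout $\mathscr A$.

**Yes-instances.** Let $(\sigma_w)$ be the left labels of a satisfying labeling. Apply Lemma 2, with zero costs, to the points given by $z_w=\pm e_{\sigma_w}$.

For $A\in\mathscr A$, the variables $x_{w,\omega_w}\in\{0,2\}$ are independent, with mean $1-\tanh(\epsilon/8)\le1-\epsilon/9$. So $a_1\cdot x$ has variance at most $k^2W$, and its mean is below $f_2$ by at least $g=kW\epsilon/90$. The inequality $(t-g)_+\le t^2/(4g)$ gives $\mathbb E(a_1\cdot x-f_2)_+\le23\kappa$. Hence
$$
\mathrm{OPT}(\mathscr A)\le23\kappa+5\kappa L\le9\kappa L. \tag{7}
$$

**No-instances.** Choose the records independently and uniformly, and run any private mechanism. Replacing $\omega_w$ by an independent copy takes at most two adjacency steps. The resulting output $z'$ has the same law as $z$ and is independent of $\omega_w$. Since $|z_w\cdot\omega_w|\le1$, group privacy gives
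$$
\mathbb E|z_w\cdot\omega_w|\le e^2\,\mathbb E|z'_w\cdot\omega_w|+4\delta\le e^2\,\mathbb E\|z_w\|_2+4\delta .
$$
By (6), the average of the right side over $w$ is at most $\epsilon/20$. The average excess is therefore at least
$$
kW(1-\epsilon/20)-f_2=\epsilon^2\kappa W/20. \tag{8}
$$

**The reduction.** Put $c_\epsilon=\epsilon^22^{-|\Sigma|}/360$. By (7), a $(c_\epsilon n/L)$-competitive algorithm has excess at most half of (8) on yes-instances. The quantity $F_A(x)-v(A)$ is efficiently computable and lies in $[0,2kW]$. Averaging it over $O(\epsilon^{-2})$ independent runs on random records distinguishes the two cases with bounded error. ∎

### E. Proof of Theorem 4

By [27], satisfiability reduces in randomized polynomial time to distinguishing 3CNF formulas with exactly one satisfying assignment from those with none. Adding variables fixed by unit clauses, we may assume there are $S=2^d$ variables, indexed by $\{0,1\}^d$.

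Let $q\ge\max\{32,7dS\}$ be a power of two, to be chosen in Step 5. Let $\mathbb F$ be the field with $q^6$ elements. Every assignment extends uniquely to a multilinear polynomial on $\mathbb F^d$. For $r\in\mathbb F^d$, let $\mathcal S(r)$ be the set of values at $r$ of the extensions of satisfying assignments. It has at most one element.

**Step 1: Locally consistent distributions.** A *view* is an affine line in $\mathbb F^d$ or a nonempty set of at most four points. A function on a view $U$ is *admissible* if it:

- is the restriction of a multilinear polynomial;
- takes values in $\{0,1\}$ on $U\cap\{0,1\}^d$;
- satisfies every clause whose variables lie in $U$.

Introduce a distribution $\mu_U$ on the admissible functions of each view. Whenever $U\subset U'$, require $\mu_U$ to be the marginal of $\mu_{U'}$. Admissible functions on a line have degree at most $d$, so this linear system can be written in time $q^{O(d)}$.

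A satisfying assignment gives a solution consisting of point masses. If the system is infeasible, we therefore report that the formula is unsatisfiable. Otherwise, write $p_r=\mu_{\{r\}}$.

**Lemma 3.** Every solution of this system satisfies
$$
\operatorname{avg}_r\sum_{y\notin\mathcal S(r)}p_r(y)^2\le q^{-5}.
$$

*Proof.* For each binary string $\beta$ of length $i\le d$, define the point
$$
z_\beta(r)=(\beta_1,\dots,\beta_i,r_{i+1},\dots,r_d).
$$
These points are indexed by a binary tree with fewer than $2S$ nodes. Its root is $r$, and its leaves are the Boolean points. Every multilinear $g$ satisfies, for $i<d$,
$$
g(z_\beta)=(1-r_{i+1})\,g(z_{\beta0})+r_{i+1}\,g(z_{\beta1}). \tag{9}
$$

Fix $r$ and $y$ with $p_r(y)>0$. Condition $\mu_{\{r,z_\beta\}}$ on the value at $r$ being $y$. Let $\Delta_\beta(r,y)$ be the probability that two independent draws from this conditional law differ at $z_\beta$.

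Suppose that $\Delta_\beta(r,y)<1/3$ for every $\beta$. Then each $z_\beta$ has a value of conditional probability greater than $2/3$. By consistency and a union bound, any three of these values occur together, along with $y$ at $r$, in an admissible function. The values at the leaves thus form a satisfying assignment. The values on the tree also obey (9), so the value $y$ at the root belongs to $\mathcal S(r)$. Consequently,
$$
y\notin\mathcal S(r)\quad\Longrightarrow\quad\sum_\beta\Delta_\beta(r,y)\ge1/3. \tag{10}
$$

Next fix $\beta$ and choose $r$ uniformly. Condition on $r_{i+1},\dots,r_d$, which fixes $z_\beta$. If $r=z_\beta$, then $\Delta_\beta=0$. Otherwise, condition also on the line through $r$ and $z_\beta$. The point $r$ is uniform among the $|\mathbb F|-1$ points of this line other than $z_\beta$. For independent draws $g,g'$ from the line's distribution,
$$
\sum_yp_r(y)^2\Delta_\beta(r,y)=\mathbb P\big[g(r)=g'(r),\ g(z_\beta)\ne g'(z_\beta)\big].
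$$
Distinct polynomials of degree at most $d$ agree at no more than $d$ points. The average of this quantity over $r$ is thus at most $d/(|\mathbb F|-1)$. Summing over $\beta$ and using (10) gives the bound $6dS/(q^6-1)\le q^{-5}$. ∎

**Step 2: The polytope $X$.** Let $\mathbb G\subset\mathbb F$ be the subfield with $q$ elements, and let $\operatorname{Tr}:\mathbb F\to\mathbb G$ be the trace. For $\lambda\in\mathbb F$, define
$$
\psi_\lambda:\mathbb F\times\mathbb G\to\mathbb G,\qquad\psi_\lambda(y,t)=\operatorname{Tr}(\lambda y)+t .
$$
For uniform $\lambda$, two distinct pairs collide with probability at most $1/q$. Let $\sigma$ be a nonnegative measure on $\mathbb F\times\mathbb G$, and write $\psi_\lambda\sigma$ for its image. Then $\operatorname{avg}_\lambda\|\psi_\lambda\sigma\|_2^2\le\|\sigma\|_2^2+\|\sigma\|_1^2/q$. Cauchy–Schwarz gives
$$
\operatorname{avg}_\lambda\Big\|\psi_\lambda\sigma-\frac{\|\sigma\|_1}{q}\mathbf 1\Big\|_1\le\sqrt q\,\|\sigma\|_2. \tag{11}
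$$

For each $r$, add to the linear system a distribution $\sigma_r$ on $\mathbb F\times\mathbb G$ with first marginal $p_r$. A *block* is a pair $w=(r,\lambda)$, so there are $W=|\mathbb F|^{d+1}$ blocks. Put $\pi_w=\psi_\lambda\sigma_r$.

Let $(H_i)_{i\in\mathbb G}$ be the rows of a $q\times q$ Hadamard matrix. Let $X$ consist of all vectors whose blocks are
$$
x_w=\mathbf 1+\xi_w,\qquad \xi_w=\sum_iz_{w,i}H_i,\qquad|z_{w,i}|\le\pi_w(i),
$$
for some solution of the system. Then $X\subset[0,2]^n$ with $n=qW$. The encoding length is $N\le q^{O(d)}$, and $L\le\sqrt n\le W$.

Let $\sigma'_r$ be the part of $\sigma_r$ supported on $y\notin\mathcal S(r)$. We have $\|\sigma'_r\|_2^2\le\sum_{y\notin\mathcal S(r)}p_r(y)^2$. Lemma 3 and (11) therefore give
$$
\sum_{r,\lambda}\Big\|\psi_\lambda\sigma_r'-\frac{\|\sigma'_r\|_1}{q}\mathbf 1\Big\|_1\le Wq^{-2}. \tag{12}
$$

**Step 3: Satisfiable formulas.** Write $\mathcal S(r)=\{y_r\}$. Let $Y\subset X$ be the set of points obtained from the satisfying assignment as follows. Each $\sigma_r$ is a point mass at some $(y_r,t_r)$, and $z_w=\pm\pi_w$ in each block. Then
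$$
|Y|\le q^{|\mathbb F|^d}2^W\le4^W.
$$

We claim that $Y$ contains a nearly optimal point for every $a\in[-q\kappa,q\kappa]^n$. Put $g_{w,i}=|H_i\cdot a_w|\le q^2\kappa$. For fixed distributions, the largest possible value of $-a\cdot\xi$ is $\sum_{w,i}\pi_w(i)g_{w,i}$. Define
$$
G_r(t)=\sum_\lambda g_{(r,\lambda),\,\psi_\lambda(y_r,t)} .
$$
As $t$ varies, $\psi_\lambda(y_r,t)$ runs through $\mathbb G$. Hence
$$
\operatorname{avg}_tG_r(t)=\sum_\lambda\operatorname{avg}_i\,g_{(r,\lambda),i}.
$$

The part of $\sigma_r$ on $y_r$ contributes at most $(1-\|\sigma'_r\|_1)\max_tG_r(t)$. The remaining part contributes $\|\sigma'_r\|_1\operatorname{avg}_tG_r(t)$, up to an error. By (12), these errors total at most $q^2\kappa\cdot Wq^{-2}=\kappa W$. Thus every point of $X$ satisfies
$$
-a\cdot\xi\le\sum_r\max_tG_r(t)+\kappa W.
$$
The sum on the right is attained in $Y$, which proves the claim.

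Apply Lemma 2 to $Y$ with zero costs. The selection law has entropy at most $\log|Y|$, so its expected objective exceeds the minimum over $Y$ by at most $8\kappa\log|Y|\le12\kappa W$. For $q\ge b$, we obtain
$$
\mathrm{OPT}(\mathscr A)\le12\kappa W+\kappa W+5\kappa L\le18\kappa W. \tag{13}
$$

**Step 4: Unsatisfiable formulas.** Now $\sigma_r'=\sigma_r$. Orthogonality gives
$$
\|\xi_w\|_1\le q\|z_w\|_2\le q\|\pi_w\|_2\le\sqrt q+q\,\|\pi_w-\mathbf 1/q\|_1 .
$$
By (12), every point of $X$ has $\|\xi\|_1\le1.01\,W\sqrt q$.

Consider a mechanism that is private for adjacency parameter $k/\rho$. Draw the coefficients independently and uniformly from $\{-\eta/2,\eta/2\}$, with $\eta$ as in Lemma 1. These inputs lie in $\mathscr A$. Apply Lemma 1 to $\xi_j\in[-1,1]$, conditional on the coefficients other than $a_j$, and sum over $j$. This gives
$$
\mathbb E[-a\cdot\xi]\le\frac\eta2\big(0.47\,\mathbb E\|\xi\|_1+0.01\big)\le0.49\cdot\frac\eta2W\sqrt q.
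$$

A non-private solver can instead fix any solution of the linear system and take $z_{w,i}=-\pi_w(i)\operatorname{sign}(H_i\cdot a_w)$. A sum $V$ of $q$ independent signs satisfies
$$
\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\ge\sqrt{q/3}.
$$
This choice therefore achieves $\mathbb E[-a\cdot\xi]\ge0.57\cdot\frac\eta2W\sqrt q$. Subtracting, the private mechanism has average excess at least
$$
\frac{\eta W\sqrt q}{25}\ge\frac{\kappa W\sqrt q}{50\rho}. \tag{14}
$$

**Step 5: The reduction.** Put $\rho=\lceil q^{1/5}\rceil$. Suppose a polynomial-time algorithm has ratio $R\le q^{1/5}$ and is private for adjacency parameter $k/R$. It is then also private for $k/\rho$.

For large $q$, (13) bounds its excess on satisfiable formulas by half of (14). On the inputs of Step 4, the quantity $F_a(x)-v(a)$ lies in $[0,\kappa n]$ and is computable by linear programming. Polynomially many runs therefore distinguish the two cases with bounded error, in total time $q^{O(d)}$.

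For part 1, take $\log_2q=\lceil d^{2/\gamma}\rceil$. Then
$$
(\log N)^{1-\gamma}=O\big((d\log q)^{1-\gamma}\big)=o(\log q),
$$
so $R\le q^{1/5}$ for large $d$. The running time is quasi-polynomial in $S$.

For part 2, take $\log_2q=\lceil S^{\gamma'}\rceil$. Choose $\gamma'>0$ small enough that the total running time, including the polynomial growth in the reduction of [27], is $2^{O(\ell^{\gamma_0})}$. Since $\log\log q=\Theta(\gamma'd)$ and $q\le N\le q^{O(d)}$, we have $N^{c_0/\log\log N}\le q^{1/5}$ for a sufficiently small $c_0>0$.

In each case we obtain an algorithm for satisfiability that contradicts the stated hypothesis. ∎
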